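# Tight bounds for rounding the reliable $h$-paths relaxation to at most $h$ paths

Claude

*Autonomous unpublished manuscript*

**Abstract** The reliable $h$-paths problem asks for $h\ge2$ arc-disjoint origin-destination paths of least cost such that, under independent arc failures, some path survives with probability at least $\tau$. Andreas, Smith and Küçükyavuz proved that its path-based linear relaxation is no weaker than a compact one. We strengthen this comparison to tight bounds against integer solutions that use *at most* $h$ paths. If the path relaxation is feasible, then such a solution attains an explicit reliability $\sigma_h(\tau)\ge1-(1-\tau)^{1/H_h}$, where $H_h$ is the $h$th harmonic number. The value $\sigma_h(\tau)$ is best possible for every $h$ and $\tau$, and on general digraphs no polynomial-time relaxation guarantees more unless P = NP. For $0<\varepsilon\le2/7$, a cost within a factor $1+\varepsilon$ of the relaxation can be guaranteed with $H_h$ replaced by $(1+1/\varepsilon)(H_{h-1}+1)$, but not with $H_h$ replaced by $(1+1/\varepsilon)H_{h-1}$. The compact relaxation guarantees no positive reliability, and neither does the path relaxation if exactly $h$ paths must be used.

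**Keywords** Network optimization · Reliability · Column generation · Integrality gap

## 1 Problem setup

A carrier that must deliver a message with high probability can send copies of it along several disjoint routes. Choosing these routes cheaply is hard, and exact methods depend on bounds from linear relaxations. A planner who obtains such a bound would like to know whether actual routes exist with comparable cost and reliability. An algorithm designer would like to know whether another tractable relaxation could promise more.

Let $G(N,A)$ be a directed graph with origin $1$ and destination $n$, in which no arc enters $1$ or leaves $n$. Arc $(i,j)$ has cost $c_{ij}\ge0$ and operates independently with probability $p_{ij}\in(0,1]$. Let $P$ be the set of origin-destination paths. For $p\in P$, let $C_p$ be the sum of its arc costs and $R_p$ the product of its arc reliabilities. A *routing* is a set $Q\subseteq P$ of **at most** $h$ arc-disjoint paths, and its *reliability* is $1-\prod_{p\in Q}(1-R_p)$. Given $h\ge2$ and $0<\tau<1$, problem R$h$P-D asks for a cheapest routing with exactly $h$ paths and reliability at least $\tau$. We write $H_k=1+1/2+\dots+1/k$.

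As an example of our results, take $h=2$ and $\tau=5/6$. Feasibility of the path relaxation then implies that a routing of reliability $3/4$ exists, and there are networks in which no routing does better. The compact relaxation is feasible as soon as two disjoint paths exist, however unreliable they are.

Andreas and Smith [1] give exact algorithms for two paths. Andreas, Smith and Küçükyavuz [2] treat general $h$ and introduce the two relaxations studied here. Their Proposition 1 shows that the value $z_A$ of the path relaxation is at least the value $z_L$ of the compact one. (The inequality is printed there as $z_A\le z_L$, but the text and proof concern $z_L\le z_A$.) It does not bound the distance from either value to an integer solution, and we know of no later result that does.

Disjoint paths also provide lower bounds on two-terminal reliability. Brecht and Colbourn [3] select them by minimum-cost flows, and the procedure analyzed in Sect. 3.2 is their heuristic. Raman [9] shows that the best selection is NP-hard to find, and She et al. [10] prove hardness for two paths. Yang et al. [11] study the version with an upper limit on the number of paths, giving hardness results, a heuristic, and an exact model.

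The closest approximation results that we know concern a different objective. Naves et al. [8] value a path by its smallest capacity, and obtain upper and lower bounds of order $\log h$ for packing at most $h$ paths. Harmonic weights on crossing paths, and the grouping of paths by value, are ideas that we take from that setting. Placing copies of the two disjoint paths problem of Fortune et al. [4] at crossings is a device of Guruswami et al. [5]. To obtain exact values, we arrange the crossings so that disjoint paths must take turns on the reliable arcs.

This paper has three contributions. One, we show that the compact relaxation is only a minimum-cost flow problem, which gives a short proof of the comparison in [2]. Two, we determine exactly the reliability of a routing that the path relaxation guarantees, and show that no polynomial-time relaxation guarantees more on general digraphs unless P = NP. Three, we round the path relaxation to a routing of nearly the same cost, with an almost optimal loss in the exponent of the failure probability. Allowing fewer than $h$ paths is necessary for these guarantees (Remark 3).

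Section 2 treats the compact model. Sections 3 and 4 establish the reliability and cost guarantees of the path model, and Sect. 5 lists the questions that remain.

## 2 Compact model relaxation

The compact model LR$h$P-D of [2] has a flow $y^k$ and survival variables $s^k$ for each $k=1,\dots,h$. Its linear relaxation is as follows.

$$\text{Minimize}\quad \sum_{(i,j)\in A}c_{ij}\sum_{k=1}^h y^k_{ij}\tag{1a}$$

$$\text{subject to}\quad y^k\ge0\text{ is a flow of value one from }1\text{ to }n\quad\forall k\tag{1b}$$

$$\sum_{k=1}^h y^k_{ij}\le1\quad\forall(i,j)\in A\tag{1c}$$

$$s^k_j\le p_{ij}s^k_i+1-y^k_{ij}\quad\forall k,\ (i,j)\in A\tag{1d}$$

$$s^k_1=1,\quad 0\le s^k_i\le1\quad\forall k,\ i\in N;\qquad s^1_n\le\dots\le s^h_n\tag{1e}$$

$$\sum_{k=1}^h\min\{s^k_n,\tau\}\ge\tau.\tag{1f}$$

Here (1f) results from eliminating the variables $U^k$ in constraints (4)–(6) of [2]. Let $z_L$ be the optimal value of (1), and let $z_F$ be the least cost of a flow of value $h$. All flows in this paper go from $1$ to $n$ and obey unit arc capacities. An infeasible problem has value $\infty$.

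**Proposition 1** *For every instance with $h\ge2$, we have $z_L=z_F$.*

*Proof* If $(y,s)$ is feasible to (1), then $\sum_k y^k$ is a flow of value $h$ with the same cost. Conversely, let $\bar y$ be a flow of value $h$. Set $y^k=\bar y/h$, $s_1^k=1$, and $s^k_j=1-1/h$ for $j\ne1$. Constraints (1b), (1c) and (1e) are immediate, and (1d) holds because $y^k_{ij}\le1/h$. Each term of (1f) is at least $\tau/2$, so (1f) holds as well. □

Thus $z_L$ depends neither on $\tau$ nor on the arc reliabilities.

## 3 Reliability guarantee of the path model

Define

$$f(t)=-\log(1-e^{-t})=\sum_{j\ge1}e^{-jt}/j\quad(t>0),\qquad f(0)=\infty .$$

This function is strictly decreasing. It is log-convex, being a sum of log-convex functions, and hence convex. Moreover $f(f(t))=t$ for $t>0$, because $e^{-t}+e^{-f(t)}=1$.

Give arc $(i,j)$ the *length* $\ell_{ij}=-\log p_{ij}$. A path $p$ of length $\ell_p$ has *weight* $w_p=f(\ell_p)=-\log(1-R_p)$, and a routing of total weight $V$ has reliability $1-e^{-V}$. Put $L=-\log(1-\tau)$. The path relaxation RMP$^\star$ of [2], whose value is $z_A$, reads as follows.

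$$\text{Minimize}\quad C(x)=\sum_{p\in P}C_px_p\tag{2a}$$

$$\text{subject to}\quad\sum_{p\in P}x_p=h,\qquad x\ge0\tag{2b}$$

$$\sum_{p\ni(i,j)}x_p\le1\quad\forall(i,j)\in A\tag{2c}$$

$$\sum_{p\in P}\min\{w_p,L\}\,x_p\ge L.\tag{2d}$$

Let $\sigma_h(\tau)$ be the solution $\sigma\in(0,1)$ of

$$1-\tau=\prod_{k=1}^h\left(1-\frac{\rho_k^{\,k}}{\rho_{k-1}^{\,k-1}}\right),\qquad \rho_k=1-(1-\sigma)^{1/k},\quad\rho_0=1.\tag{3}$$

We show in Sect. 3.1 that this solution exists, is unique, and satisfies

$$1-\sigma_h(\tau)\le(1-\tau)^{1/H_h}.\tag{4}$$

Our main result is the following.

**Proposition 2** *Let $h\ge2$ and $0<\tau<1$.*

*(a) Every instance satisfies $z_L\le z_A$. If RMP$^\star$ is feasible, then $h$ minimum-cost flow computations yield a routing (of at most $h$ paths) with reliability at least $\sigma_h(\tau)$.*

*(b) There is an acyclic instance in which RMP$^\star$ is feasible and no routing has reliability greater than $\sigma_h(\tau)$.*

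*(c) Fix $h$, $\tau$, and $\sigma\in(\sigma_h(\tau),1)$. On general digraphs, it is NP-hard to distinguish instances in which R$h$P-D is feasible from instances in which every routing has reliability less than $\sigma$.*

*Remark 1* Part (c) extends the comparison in [2] from one competing relaxation to all tractable ones, in the worst-case sense. Consider any polynomial-time test that accepts every feasible instance of R$h$P-D. Unless P = NP, for each $\sigma>\sigma_h(\tau)$ the test also accepts an instance with no routing of reliability $\sigma$. Its guarantee is therefore no better than that of RMP$^\star$.

The three parts are proved in Sects. 3.2–3.4.

### 3.1 The threshold

For $V>0$ and $k=1,\dots,h$, define

$$\lambda_k=f(V/k),\qquad d_k=k\lambda_k-(k-1)\lambda_{k-1},\qquad\Gamma(V)=\sum_{k=1}^hf(d_k),\tag{5}$$

where $\lambda_0=0$. Then $d_1+\dots+d_k=k\lambda_k$. By Jensen's inequality,

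$$k\text{ paths of total length at most }k\lambda_k\text{ have total weight at least }V.\tag{6}$$

We need a form of the classical weak majorization inequality [7], which we prove for completeness.

**Lemma 1** *Let $g$ and $d$ be positive step functions on $(0,h]$, with $g$ nondecreasing. If $\int_0^ug>\int_0^ud$ for all $u\in(0,h]$, then $\int_0^hf(g)<\int_0^hf(d)$.*

*Proof* Take a partition $0=u_0<\dots<u_r=h$ on whose intervals both functions are constant. Let $E_j=\int_0^{u_j}(g-d)$, and let $a_j$ be the value of $-f'(g)$ on the $j$th interval. Then $a_1\ge\dots\ge a_r>0$, and convexity gives

$$\int_0^h\big(f(d)-f(g)\big)\ge\sum_{j=1}^ra_j(E_j-E_{j-1})=a_rE_r+\sum_{j<r}(a_j-a_{j+1})E_j>0.\qquad\square$$

**Lemma 2** *We have $0<d_1\le\dots\le d_h$ and*

$$V/k-\log k\le f(d_k)\le V/k.\tag{7}$$

*The function $\Gamma$ is an increasing bijection of $(0,\infty)$ onto itself, and $V\le\Gamma(V)\le H_hV$.*

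*Proof* The $\lambda_k$ increase with $k$, so $\lambda_k\le d_k\le k\lambda_k$. In particular $d_2\ge d_1>0$. The function $u\mapsto uf(V/u)$ is convex on $(0,\infty)$, which gives $d_{k+1}\ge d_k$ for $k\ge2$. The bounds on $d_k$, together with $1-e^{-kt}\le k(1-e^{-t})$, give (7). Hence $V=f(d_1)\le\Gamma(V)\le H_hV$.

Increasing $V$ strictly decreases every partial sum $k\lambda_k$. Lemma 1, applied to the step functions with value $d_k$ on $(k-1,k]$ for two values of $V$, shows that $\Gamma$ is strictly increasing. It is also continuous, and the claim follows. □

If $\sigma=1-e^{-V}$, then $\rho_k=e^{-\lambda_k}$, and (3) says that $\Gamma(V)=L$. Therefore

$$\sigma_h(\tau)=1-\exp\big(-\Gamma^{-1}(L)\big),$$

and (4) follows from Lemma 2.

*Remark 2* By (7), $\Gamma(V)/V\to H_h$ as $V\to\infty$. Thus $H_h$ is the smallest constant for which (4) holds for all $\tau$. For $h=2$ and $\sigma=3/4$, the product in (3) is $(1/4)(2/3)=1/6$, which gives the example of Sect. 1.

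### 3.2 Rounding

*Proof of Proposition 2(a)* A feasible solution $x$ of (2) induces a flow of value $h$ and cost $C(x)$. Hence $z_A\ge z_F=z_L$.

Let $x$ be feasible and let $V=\Gamma^{-1}(L)$. For each $k=1,\dots,h$, use a minimum-cost flow to find $k$ arc-disjoint paths of least total length $M_k$. Put $M_0=0$. By (6), it suffices to show that $M_k\le k\lambda_k$ for some $k\ge1$.

Suppose that $M_k>k\lambda_k$ for all $k\ge1$. In particular, all paths have positive length. Sort the paths in the support of $x$ by nondecreasing length, and assign them consecutive subintervals of $(0,h]$ of widths $x_p$. Let $g$ equal $\ell_p$ on the interval of $p$, and let $d$ equal $d_k$ on $(k-1,k]$.

Take $u=k-1+\theta$ with $0<\theta\le1$. The part of $x$ assigned to $(0,u]$ induces a flow of value $u$ and total length $\int_0^ug$. The flows with value in $[k-1,k]$ form an integral polytope. Our flow is thus a convex combination of integral flows of values $k-1$ and $k$, and those of value $k$ have total coefficient $\theta$. Since lengths are nonnegative,

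$$\int_0^ug\ \ge\ (1-\theta)M_{k-1}+\theta M_k\ >\ (1-\theta)(k-1)\lambda_{k-1}+\theta k\lambda_k=\int_0^ud.$$

Constraint (2d) and Lemma 1 now give

$$L\le\sum_pw_px_p=\int_0^hf(g)<\int_0^hf(d)=\Gamma(V)=L,$$

a contradiction. □

### 3.3 Tightness

A *switch* is a digraph with four distinct terminals $a_1,a_2,b_1,b_2$. It is *blocking* if it has no arc-disjoint $a_1$–$b_1$ and $a_2$–$b_2$ paths.

Given a switch and arbitrary numbers $0<d_1\le\dots\le d_h$, we build a network with $h$ *lanes*. Each lane has a current end node during the construction. Start with arcs $(1,i+1)$ of length $d_1$ for $i=1,\dots,h$, and let node $i+1$ be the end of lane $i$.

To *join* lanes $i<j$, add a new copy of the switch, with arcs from the ends of lanes $i$ and $j$ to $a_1$ and $a_2$, respectively. Add arcs from $b_1$ and $b_2$ to two new nodes, which become the ends of lanes $i$ and $j$, respectively. All these arcs, including those in the switch, have length zero.

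Let $T=h!$. For $1\le s<h$, a *block of type $s$* is added in two steps.

1. Transform the list $(1,\dots,h)$ into $(s+1,\dots,h,1,\dots,s)$ by interchanges of adjacent entries. At each interchange, join the two lanes concerned.
2. Extend every lane by a new arc to a new end. This arc has length zero in lanes $1,\dots,s$. In the other lanes it has length $(d_{s+1}-d_s)/T$, which we call the *toll*.

For each $s=1,\dots,h-1$ in turn, add $T$ consecutive blocks of type $s$. Finally, connect all ends to $n$ by arcs of length zero. All costs are zero. A path that stays in lane $i$ has length $d_1+\sum_{s<i}(d_{s+1}-d_s)=d_i$.

**Lemma 3** *If the switch is blocking, then in any set of $k$ arc-disjoint origin-destination paths, every path has length at least $(d_1+\dots+d_k)/k$.*

*Proof* At each stage of the construction, every origin-destination path of the final network visits exactly one of the current ends. Each end has a single incoming arc, so the $k$ paths occupy distinct lanes at every stage.

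Within a block, order the paths by the positions of their lanes in the current list. We claim that an interchange preserves this order. If at most one path uses the switch, that path remains within the two adjacent positions, and no other path moves. If two paths use it, they must exchange lanes because the switch is blocking. The lanes also exchange positions, so both paths keep their positions. This proves the claim.

Suppose that the paths enter a block of type $s$ in the order $q_1,\dots,q_k$ of increasing lane number, and that $m$ of them leave in lanes $1,\dots,s$. Call these $m\le s$ paths *exempt*. Lanes $1,\dots,s$ come last in the final list, so the exempt paths are $q_{k-m+1},\dots,q_k$. Ordered by lane number, the paths therefore enter the next block as

$$q_{k-m+1},\dots,q_k,\ q_1,\dots,q_{k-m}.$$

It follows that over the $T$ blocks of type $s$, exemptions are handed out in the fixed cyclic order $q_k,q_{k-1},\dots,q_1,q_k,\dots$, where the labels refer to the first of these blocks. There are at most $sT$ exemptions, and $k$ divides $T$. Each path thus receives at most $sT/k$ exemptions, and it pays the toll in all other blocks of type $s$. Its length is consequently at least

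$$d_1+\sum_{s=1}^{k-1}\Big(1-\frac sk\Big)(d_{s+1}-d_s)=\frac{d_1+\dots+d_k}{k}.\qquad\square$$

*Proof of Proposition 2(b)* We use a $2\times2$ grid as the switch. Take four node-disjoint arcs $e_{11},e_{12},e_{21},e_{22}$ and four further nodes as terminals. For $r=1,2$, add connecting arcs to form a *row* path $a_1,e_{r1},e_{r2},b_1$ and a *column* path $a_2,e_{1r},e_{2r},b_2$. This switch is acyclic. Every $a_1$–$b_1$ path contains both $e$-arcs of some row, and every $a_2$–$b_2$ path contains both $e$-arcs of some column. Hence the switch is blocking.

Build the network with the numbers $d_k$ of (5) for $V=\Gamma^{-1}(L)$. For each lane $i$ and each $r\in\{1,2\}$, assign value $1/2$ to the path that stays in lane $i$ and uses row or column $r$ in every switch it meets. This solution satisfies (2b) and (2c). Since $\sum_if(d_i)=L$, no coefficient of these paths is truncated, and (2d) holds with equality.

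By Lemma 3, each path in a routing of $k$ paths has length at least $\lambda_k$, and so has weight at most $V/k$. Every routing therefore has weight at most $V$. □

### 3.4 Hardness

*Proof of Proposition 2(c)* Deciding whether a digraph has arc-disjoint $a_1$–$b_1$ and $a_2$–$b_2$ paths is NP-complete [4]. (The node-disjoint form reduces to this one by splitting nodes.) Use an instance of this problem as the switch, with the numbers $d_k$ of part (b). As $h$ is fixed, the network has linear size.

If the two paths exist, then there are $h$ arc-disjoint paths that stay in their lanes. Their total weight is $L$, so R$h$P-D is feasible. Otherwise the switch is blocking, and Lemma 3 bounds the reliability of every routing by $\sigma_h(\tau)$.

To obtain rational data, decrease $d_1$ and the positive tolls slightly so that all arc reliabilities are rational. Feasibility in the first case is preserved. By continuity, the bound in the second case stays below $\sigma$. The new numbers depend only on $h$, $\tau$ and $\sigma$. □

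*Remark 3* No positive guarantee is possible if the routing must contain exactly $h$ paths. Use the grid switch with $d_1=f(L)$ and $d_2=\dots=d_h=M\ge d_1$. The half-integral solution above is feasible to RMP$^\star$, since lane 1 alone supplies weight $L$. By Lemma 3, any $h$ arc-disjoint paths have reliability at most $he^{-(h-1)M/h}$, which tends to zero as $M\to\infty$. With the switches of the last proof, the same conclusion applies to every polynomial-time relaxation unless P = NP.

## 4 Cost guarantee of the path model

The routing of Sect. 3.2 may be expensive. We now control its cost as well.

**Proposition 3** *Let $h\ge2$ and $\varepsilon>0$, and put*

$$\alpha=\max\{9,\ (1+1/\varepsilon)(H_{h-1}+1)\}.$$

*(a) If RMP$^\star$ is feasible, then some routing (of at most $h$ paths) has cost at most $(1+\varepsilon)z_A$ and reliability at least $1-(1-\tau)^{1/\alpha}$.*

*(b) If $\alpha$ is replaced by any positive number less than $(1+1/\varepsilon)H_{h-1}+1/h$, then (a) fails for some $\tau$ and some acyclic network.*

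For $\varepsilon\le2/7$, the second term attains the maximum. For every fixed $\varepsilon$, the ratio of the two bounds tends to one as $h\to\infty$.

The proof selects cheap paths from a fractional solution and then rounds the flow that they carry. Fix a budget $B>0$ and a target weight $V>0$. For $k=2,\dots,h$, let

$$\lambda_k=f(V/k),\qquad\Delta_k=f(V/k)-f(2V/k)>0,\qquad\kappa_k=B/(3k).$$

### 4.1 Selection

**Lemma 4** *Let $x\ge0$ satisfy $\sum_px_p\le h$, with $w_p<V$ on its support. Suppose that*

$$\sum_pw_px_p\ge V\big(H_{h-1}+1+9C(x)/B\big).\tag{8}$$

*Then for some $k\in\{2,\dots,h\}$, $x$ assigns total value at least $k$ to the paths with*

$$C_p\le\tfrac34\kappa_k\qquad\text{and}\qquad\ell_p+\Delta_kC_p/\kappa_k\le\lambda_k.\tag{9}$$

*Proof* For $p$ in the support, write $\omega_p=w_p/V<1$ and $\theta_p=C_p/B$. Let $P_k$ consist of the paths in the support with $4\theta_p\le1/k\le\omega_p-3\theta_p$. We claim that

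$$\omega_p\le9\theta_p+\frac1h+\sum_{2\le k\le h:\ p\in P_k}\frac1{k(k-1)}.\tag{10}$$

We may assume that $\omega_p>9\theta_p+1/h$, so that $\theta_p<1/9$. Every point $v$ of the interval $[6\theta_p+1/h,\ \omega_p-3\theta_p]$ lies in $[1/k,1/(k-1))$ for some $k\in\{2,\dots,h\}$. If $k\ge3$, then $1/k>2v/3\ge4\theta_p$. If $k=2$, then $1/k>4\theta_p$ because $\theta_p<1/9$. In both cases $p\in P_k$. The intervals $[1/k,1/(k-1))$ with $p\in P_k$ thus cover an interval of width $\omega_p-9\theta_p-1/h$, which proves (10).

Multiply (10) by $x_p$, sum over $p$, and use (8). This gives

$$\sum_{k=2}^h\frac{1}{k(k-1)}\sum_{p\in P_k}x_p\ \ge\ H_{h-1}=\sum_{k=2}^h\frac{k}{k(k-1)}.$$

Hence $\sum_{p\in P_k}x_p\ge k$ for some $k$.

For $p\in P_k$, put $t=C_p/\kappa_k=3k\theta_p\le3/4$. Then $w_p\ge(1+t)V/k$, and convexity gives

$$\ell_p=f(w_p)\le(1-t)f(V/k)+tf(2V/k)=\lambda_k-t\Delta_k.$$

So $p$ satisfies (9). □

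### 4.2 Rounding

Call an origin-destination walk of $G$ a *$k$-anchor* if its cost is at most $\kappa_k$ and its length is at most $\lambda_k$. Arcs of a walk are counted with multiplicity.

**Lemma 5** *Let $2\le k\le h$, and let $G'$ be a subgraph of $G$ in which every arc lies on a $k$-anchor. Suppose that $G'$ carries a flow $y$ of value $k$ with*

$$\sum_{(i,j)}\big(\ell_{ij}+\Delta_kc_{ij}/\kappa_k\big)y_{ij}\le k\lambda_k.\tag{11}$$

*Then $G$ has a routing of cost at most $B$ and weight at least $V$.*

*Proof* For a walk $q$, define

$$t_q=C_q/\kappa_k,\qquad u_q=(\lambda_k-\ell_q)/\Delta_k,\qquad\phi_q=kf(\ell_q)/V.$$

We seek a routing with $\sum t_q\le3k$ and $\sum\phi_q\ge k$. As a function of $u_q$, the quantity $\log\phi_q$ is increasing and convex. It equals $0$ at $u_q=0$ and $\log2$ at $u_q=1$. Therefore

$$\phi_q\ge1\ \text{ if }u_q\ge0,\qquad\phi_q\ge2^{u_q}\ \text{ if }u_q\ge1.\tag{12}$$

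In particular, $\phi_q\ge\max\{u_q,\,2u_q-1\}$ whenever $u_q\ge0$.

By (11) and flow integrality, $G'$ contains a set $Q$ of $k$ arc-disjoint origin-destination paths with

$$\sum_{q\in Q}u_q\ \ge\ \bar t:=\sum_{q\in Q}t_q\ \ge\ 0.$$

By (6), $Q$ has weight at least $V$. We are done if $\bar t\le3k$, so assume that $\bar t>3k$.

Call $q\in Q$ *efficient* if $t_q\le2u_q$. The other paths contribute at most $\bar t/2$ to $\sum u_q$. The efficient paths therefore satisfy $\sum\phi_q\ge\sum u_q\ge\bar t/2>k$. Choose an inclusion-minimal set $S$ of efficient paths with $\sum_{q\in S}\phi_q\ge k$. If $|S|\ge2$, minimality gives $\sum_{q\in S}\phi_q<2k$. Then

$$\sum_{q\in S}t_q\le\sum_{q\in S}2u_q\le\sum_{q\in S}(\phi_q+1)<3k,$$

and $S$ is the required routing. The same is true if $S=\{q\}$ and $t_q\le3k$.

The remaining case is a single path $q$ with $t_q>3k$ and $u_q\ge t_q/2$. Every arc of $q$ costs at most $\kappa_k$, since it lies on an anchor. Cut $q$ greedily into $r$ consecutive maximal segments of cost at most $(3k-2)\kappa_k$. All but the last cost more than $(3k-3)\kappa_k$, so

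$$r\le\frac{t_q}{3k-3}+1\le t_q\Big(\frac1{3k-3}+\frac1{3k}\Big)=\frac{(2k-1)\,t_q}{3k(k-1)}.\tag{13}$$

Choose an anchor through each of the $r-1$ cut nodes, and split it at that node into a prefix and a suffix. Extend segment $j$ to an origin-destination walk $W_j$, using the prefix at its first node if $j>1$ and the suffix at its last node if $j<r$. Each $W_j$ costs at most $3k\kappa_k=B$.

Together these walks use $q$ and each chosen anchor exactly once. Their total length is thus at most $\ell_q+(r-1)\lambda_k$, which means that $\sum_ju_{W_j}\ge u_q\ge t_q/2$. By (13), some $j$ satisfies

$$u_{W_j}\ge\frac{3k(k-1)}{4k-2}\ge\log_2k.$$

For the last inequality, the fraction equals $1$ at $k=2$ and $9/5$ at $k=3$, and it exceeds $k/2$ for $k\ge4$. Now (12) gives $\phi_{W_j}\ge k$. Deleting cycles from $W_j$ increases neither its cost nor its length, and leaves the required routing of one path. □

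*Proof of Proposition 3(a)* If $z_A=0$, apply Proposition 2(a) and (4) to the subgraph of zero-cost arcs, noting that $\alpha\ge H_h$.

Otherwise put $B=(1+\varepsilon)z_A$ and $V=L/\alpha$. We may assume that no path has cost at most $B$ and weight at least $V$. Take an optimal solution of (2), and let $x$ be its restriction to paths of cost at most $B$. The discarded paths have total value at most $(z_A-C(x))/B$, and their coefficients in (2d) are at most $L$. Hence

$$\sum_pw_px_p\ \ge\ L-L\,\frac{z_A-C(x)}B\ =\ \frac{\varepsilon L}{1+\varepsilon}+\frac{L\,C(x)}B.$$

By the choice of $\alpha$, this implies (8). Take $k$ from Lemma 4, and scale the part of $x$ on paths satisfying (9) to total value $k$. These paths are $k$-anchors, and the resulting flow satisfies (11). Lemma 5, applied to their union, completes the proof. □

*Remark 4* The two lemmas also give an algorithm that needs no column generation. Suppose that a routing of reliability at least $\tau$ exists within a given budget $B>0$. We can then find a routing of cost at most $(1+\varepsilon)B$ and reliability at least $1-(1-\tau)^{1/(H_{h-1}+10)}$. The time is polynomial in the input size and $1/\varepsilon$ if arithmetic operations, logarithms and exponentials take unit time.

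To see this, put $V=L/(H_{h-1}+10)$. The scheme of Lorenz and Raz [6] finds a path that obeys a given length bound and costs at most $1+\eta$ times the cheapest such path, in time polynomial in the graph size and $1/\eta$. Run it with bound $f(V)$ and $\eta=\varepsilon$, and stop if the result costs at most $(1+\varepsilon)B$. Otherwise every path of the assumed routing has weight less than $V$, and Lemma 4 applies to its incidence vector.

For each $k$ and each arc, run the scheme with bound $\lambda_k$ and $\eta=1/3$ on two copies of $G$ joined by that arc. This searches for a walk through the arc. Keep the arc in $G'$ if the walk is a $k$-anchor. Then $G'$ contains every path satisfying (9). For some $k$, a minimum-cost flow in $G'$ therefore satisfies (11), and the proof of Lemma 5 constructs the routing.

### 4.3 Tightness

*Proof of Proposition 3(b)* Choose $V>0$ and $0<\xi<1/(1+\varepsilon)$. Build the zero-cost network of Sect. 3.3 with the grid switch and the numbers $d_k$ of (5). Set

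$$L=f(d_h)+\frac1{1-\xi}\sum_{k<h}f(d_k),\qquad\tau=1-e^{-L},$$

and add an arc $(1,n)$ of cost one and reliability $\tau$.

In the half-integral solution, multiply the values of the two paths in lane $h$ by $1-\xi$, and assign value $\xi$ to the new arc. Constraints (2b) and (2c) still hold, and the left-hand side of (2d) is

$$\xi L+\sum_{k<h}f(d_k)+(1-\xi)f(d_h)=L.$$

Thus $(1+\varepsilon)z_A\le(1+\varepsilon)\xi<1$. A routing within this budget avoids the new arc, so it has weight at most $V$ by Lemma 3. By (7), $L/V$ tends to $(1+1/\varepsilon)H_{h-1}+1/h$ as $V\to\infty$ and $\xi\to1/(1+\varepsilon)$. This proves the claim. □

*Remark 5* Propositions 2 and 3 also hold for the disaggregated relaxation (20)–(21) of [2], with all columns and with coefficients truncated as in (2d). Summing its variables over the path index gives a solution of (2) of equal cost, so the guarantees carry over. In the tight examples, assign lane $k$ to index $k$, and the added arc to index $h$. The second node of lane $k$ is $k+1$, so the symmetry-breaking constraints (21) of [2] hold.

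## 5 Conclusions

The path relaxation of R$h$P-D was known to be at least as tight as a compact relaxation. We have shown that the compact bound ignores reliability, whereas feasibility of the path relaxation guarantees reliability exactly $\sigma_h(\tau)$ with at most $h$ paths. On general digraphs, no polynomial-time relaxation guarantees more unless P = NP. The path relaxation can also be rounded to at most $h$ paths within a factor $1+\varepsilon$ of its cost, at a loss of order $\log h$ in the exponent of the failure probability for fixed $\varepsilon$.

Some questions remain. For $\varepsilon\le2/7$, the bounds in Proposition 3 differ by $1+1/\varepsilon-1/h$, and the lower bound uses thresholds close to one. The exact cost trade-off for each $\tau$ is open. Our hardness proof uses switches that may contain cycles, so stronger tractable relaxations may exist for acyclic networks. Finally, we have not tested whether the rounding procedures are useful as primal heuristics in branch-and-price-and-cut.
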